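# Multiplying Matrices With as Few Comparisons as Possible

Claude

*Autonomous unpublished manuscript*

## Abstract

Some of the fastest methods for approximate matrix multiplication only compare a few entries of each row with thresholds and add up rows of a table. We determine how many comparisons such methods need, up to a constant factor, for every covariance of the rows and every fixed right-hand matrix. Suppose an algorithm makes $T$ comparisons per row on Gaussian data, using any decision tree and any decoder. Then it can be replaced by one that makes at most $18T$ comparisons on average, otherwise only adds table rows, and has no larger mean squared error. The replacement keeps these bounds on every matrix with the same second moments. For parallel forests, as used by MADDNESS, we prove a similar result up to a logarithmic factor. We also answer the question, left open with MADDNESS, of how the error depends on the singular values. For columns of bounded kurtosis, $C$ trees achieve squared reconstruction error of order $\min_k\big[\|A-A_k\|_F^2+(k/C)^2\|A\|_F^2\big]$, and this is tight for every spectrum. Our main tool is a dimension-free lower bound on the covariance of a Gaussian restricted to a polyhedron.

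## 1 Introduction

Much of the cost of inference comes from applying a fixed linear map $B$ to every row of a tall matrix $A$. Blalock and Guttag (2021) showed that this can be done approximately, and very quickly, with no multiplications. Their method, MADDNESS, sends each row through $C$ decision trees of depth four. Each node compares one entry with a threshold, each leaf selects a precomputed vector, and the selected vectors are summed.

Their analysis bounds the test error in terms of the training error, but leaves the training error itself unbounded. They expect the error to grow with the Frobenius norm of $A$ and to shrink as the singular values concentrate, and they leave such a bound open. Behind this lies a broader question. MADDNESS gives up dot products, deep trees, and nonlinear decoders. What do these choices cost, and what is the best that any method based on comparisons can do?

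Counting bits does not answer this. Consider the difference between two nearly equal pixels. A single bit, its sign, removes more than half of the variance of the difference. But a comparison is informative only if its threshold lands near the two pixels, and finding such a threshold takes many comparisons. In high dimensions, one must understand this effect for arbitrary correlations and for trees of exponential size.

We show that, on Gaussian data, every such tree can be replaced by a very simple algorithm. Run the tree once on a random Gaussian row, and record how narrowly each coordinate passed its comparisons. Then discard the tree and its decoder, and use these margins as the step sizes of scalar quantizers for all future rows. In expectation, the error does not increase and the number of comparisons grows by at most a constant factor.

We make three contributions:

- **An optimal multiplication-free algorithm.** For every covariance and every $B$, we characterize the number of comparisons needed for a given error within a factor of 18. The factor tends to 1 at high precision (Theorem 4.1).
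- **Near-optimality of summed table lookups.** On Gaussian data, any $n$ parallel comparisons with any decoder are matched, up to a constant factor in error, by a MADDNESS forest of $O(n\log n)$ trees (Theorem 4.2).
- **The dependence on singular values.** We give matching upper and lower bounds for forests (Theorem 4.3). We also show that sequential comparisons come within constant factors of the Shannon limit (Theorem 4.4).

### 1.1 Problem Formulation

Fix $B\in\mathbb R^{D\times M}$ and a positive semidefinite $\Sigma\in\mathbb R^{D\times D}$ with diagonal entries $\sigma_j^2>0$. A random row $a\in\mathbb R^D$ is **$\Sigma$-bounded** if $\mathbb E\,aa^\top\preceq\Sigma$. It has **kurtosis at most $\kappa$**, where $\kappa\ge3$, if $\mathbb E\,a_j^4\le\kappa\sigma_j^4$ for all $j$.

A **comparison algorithm** asks questions of the form "is $a_j\ge t$?" and then outputs an estimate of $B^\top a$. Each question, and the output, may be any function of $\Sigma$, $B$, the earlier answers, and a random seed. Its **error** is the expected squared distance from the output to $B^\top a$. The **reconstruction error** is the error when $B=I$. If $a$ is a uniformly random row of a matrix $A\in\mathbb R^{N\times D}$ with $A^\top A\preceq N\Sigma$, then $a$ is $\Sigma$-bounded and the error is $\mathbb E\|\widehat{AB}-AB\|_F^2/N$.

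An algorithm is **parallel** if its questions do not depend on the answers. A **forest** consists of $C$ trees of depth four, with one split coordinate per level, and outputs the sum of one table row per tree. This is the MADDNESS format, and $15C$ parallel comparisons simulate it. We use exact arithmetic and prepare all tables offline.

## 2 Related Work

### 2.1 Linear Approximation and Quantization

Column sampling approximates matrix products (Drineas et al., 2006), and a few well-chosen columns nearly match the best low-rank approximation (Boutsidis et al., 2014). These methods read real numbers and multiply them. We use the column selection theorem of Cohen et al. (2016), which builds on Batson et al. (2012).

Ordentlich and Polyanskiy (2024, 2026) study the optimal number of bits for quantized products when the encoder is unrestricted. Our sequential encoder is a form of predictive quantization with dither (Zamir and Feder, 1992; Zamir et al., 2008), searched in the manner of a Golomb (1966) code. Similar feedback appears in one-bit Kalman filtering (Ribeiro et al., 2006) and in GPTQ (Frantar et al., 2023). These ingredients are classical. Our contribution is to prove that no comparison algorithm does substantially better.

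### 2.2 Trees and One-Bit Measurements

Explainable clustering compares a single threshold tree with $k$-means (Dasgupta et al., 2020; Makarychev and Shan, 2022). Closer to our problem, Tan et al. (2021) use rate-distortion theory to prove lower bounds for trees that fit linear models with independent features. Lower bounds for estimation from one-bit messages (Han et al., 2018; Kipnis and Duchi, 2019) assume a fresh noisy sample behind each message. Our comparisons are noiseless and arbitrarily correlated.

Adaptivity does not substantially help with *exact* linear measurements of a Gaussian (Traub et al., 1988). For quantized measurements, adaptive thresholds can help exponentially (Baraniuk et al., 2017), and nonlinear decoding can be much more accurate than linear decoding of the same measurements (Goyal et al., 1998). To our knowledge, no characterization for general $\Sigma$ and $B$ was previously known.

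## 3 Background: Noisy Coordinate Measurements

Our algorithms imitate a simple experiment. Choose a vector of **precisions** $w\in[0,\infty)^D$, with support $J$ of size $|w|_0$. Observe each $a_j$, $j\in J$, with independent noise of variance $1/w_j$. With $U=\Sigma^{1/2}$ and $W=\operatorname{diag}(w)$, define

$$
S(w)=U(I+UWU)^{-1}U,\qquad
\mathcal E(w)=\operatorname{tr}\big(B^\top S(w)B\big),\qquad
\mathcal R(w)=\tfrac12\log_2\det(I+UWU).
$$

For Gaussian data and noise, these are the posterior covariance, the error, and the information gained. The last two are the Berger–Tung distortion and sum rate of distributed source coding (Tung, 1978). General encoders of individual coordinates can beat this benchmark using lattices (Krithivasan and Pradhan, 2009), so our lower bounds must use the geometry of comparisons.

Define

$$
\Omega=\Sigma_{JJ}+W_{JJ}^{-1},\qquad F=\Omega^{-1}\Sigma_{J,:}B.
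$$

**Lemma 3.1 (Linear Decoding).** *Let $a$ be $\Sigma$-bounded and let $y=a_J+e$, where $\mathbb E[e\mid a]=0$ and $\mathbb E\,ee^\top\preceq W_{JJ}^{-1}$. Then $\mathbb E\,yy^\top\preceq\Omega$ and $\mathbb E\|F^\top y-B^\top a\|^2\le\mathcal E(w)$.*

*Proof.* The cross terms between $a$ and $e$ vanish, which gives the first claim. For the same reason, the error equals $\mathbb E\|F^\top a_J-B^\top a\|^2+\mathbb E\|F^\top e\|^2$. This is monotone in the two second-moment matrices. At their upper bounds it equals $\operatorname{tr}\big(B^\top(\Sigma-\Sigma_{:,J}\Omega^{-1}\Sigma_{J,:})B\big)$, which is $\mathcal E(w)$ by the Woodbury identity. ∎

## 4 Our Method

We give a parallel and a sequential way to carry out this experiment with comparisons. We then explain how to choose $w$.

### 4.1 Parallel Encoding: Forests

Assign $c_j=\lceil\sigma_j\sqrt{\kappa w_j/3}\,\rceil$ trees to each coordinate $j\in J$. Independently for each such coordinate, set $m=7c_j$ and cut $[0,\infty)$ into $m$ pieces at the points $\beta_s=s/(m-s)$, $0\le s<m$. Draw one threshold $t_s$ from each piece:

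- In a bounded piece, draw $t_s$ uniformly and let its weight $\omega_s$ be the length of the piece.
- In the last piece $[m-1,\infty)$, draw $t_s$ with density $m/(1+t)^2$ and let $\omega_s=(1+t_s)^2/m$.

The output is $F^\top y$, where

$$
y_j=\sigma_j\sum_{s=0}^{m-1}\omega_s\big(\mathbf 1[a_j\ge\sigma_jt_s]-\mathbf 1[a_j<-\sigma_jt_s]\big).\tag{1}
$$

To compute it, divide the $14c_j$ thresholds among the $c_j$ trees. Each tree performs a binary search over its 14 thresholds. Each leaf stores the corresponding part of the sum (1) times row $j$ of $F$. We call the result $\mathrm{Forest}(w)$.

### 4.2 Sequential Encoding: Chains

A chain uses its table to update the thresholds as well as the output. Relabel the coordinates so that $J=\{1,\dots,q\}$. Factor $\Omega=L\operatorname{diag}(\rho_i^2)L^\top$ with $L$ unit lower triangular, and set

$$
\Delta_i=\sqrt{12/w_i},\qquad b_i=\lceil\log_2(\rho_i\sqrt{w_i})\rceil,\qquad
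p_i=\Delta_i\,\big(L_{:,i},\;F^\top L_{:,i}\big)\in\mathbb R^{q+M}.
$$

The table holds the rows $\pm2^ep_i$ for $0\le e\le b_i$. Draw independent $\xi_i$ uniformly from $[-\frac12,\frac12]$, once for the whole matrix, and precompute $p_0=(-\Delta/2,\,0)-\sum_i\xi_ip_i$.

**Algorithm 1: $\mathrm{Chain}(w)$**

1. Set the accumulator $(t,o)\in\mathbb R^q\times\mathbb R^M$ to $p_0$.
2. For $i=1,\dots,q$:
   - **Bracket.** Ask whether $a_i\ge t_i$. If yes, repeatedly add $2^{b_i}p_i$ and ask again until the answer changes. If no, do the same with $-2^{b_i}p_i$.
   - **Bisect.** For $e=b_i-1,\dots,0$, add $2^ep_i$ if the last answer was yes and $-2^ep_i$ otherwise, then ask again.
   - **Finish.** If the last answer was no, add $-p_i$.
3. Return $o$.

Each comparison is followed by at most one addition of a table row. A chain that makes $T$ comparisons therefore uses at most $T(q+M)$ scalar additions, regardless of $D$.

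### 4.3 Learning the Precisions

Given any comparison algorithm, draw its seed and a fresh row $a\sim\mathcal N(0,\Sigma)$, and run it. The answers confine each $a_j$ to an interval with endpoints $t_j^-<t_j^+$, possibly infinite. Define the **margin precisions**

$$
w_j=\frac4{(a_j-t_j^-)^2}+\frac4{(t_j^+-a_j)^2}.\tag{2}
$$

A coordinate that was not read gets precision zero. This rule converts an existing algorithm. For the spectral guarantees we instead compute $w$ directly from $\Sigma$ by column selection (Lemma D.2).

### 4.4 Theoretical Guarantees

Our main result is that chains are optimal up to a constant factor. The proofs are in the appendices.

**Theorem 4.1 (Comparison Complexity of Matrix Multiplication).** *Fix any $\Sigma$ and $B$.*

*(a) On every $\Sigma$-bounded input, $\mathrm{Chain}(w)$ has error at most $\mathcal E(w)$, reads $|w|_0$ coordinates, and makes at most $\mathcal R(w)+4|w|_0$ comparisons in expectation. Its table has at most $2\mathcal R(w)+4|w|_0$ rows.*

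*(b) Suppose that, on $\mathcal N(0,\Sigma)$, a comparison algorithm has error $\mathcal E_0$ and in expectation makes $T$ comparisons on $q$ distinct coordinates. Then its margin precisions satisfy*

$$
\mathbb E\,\mathcal E(w)\le\mathcal E_0,\qquad \mathbb E|w|_0\le q,\qquad
\mathbb E\big[\mathcal R(w)+4|w|_0\big]\le T+17q+4q\log_2\frac Tq\le18T.
$$

Consequently, define

$$
\Phi(\mathcal E_0)=\inf\big\{\mathbb E[\mathcal R(w)+4|w|_0]\;:\;w\text{ random},\ \mathbb E\,\mathcal E(w)\le\mathcal E_0\big\}.
$$

The expected number of comparisons needed for error $\mathcal E_0$ lies between $\Phi/18$ and $\Phi$. This holds both for Gaussian rows and in the worst case over $\Sigma$-bounded rows. The overhead factor in (b) tends to 1 as $T/q\to\infty$. Note that the original algorithm may use exponentially many leaves, whereas the chain has $O(T)$ table rows on average and fixes its coordinates in advance.

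**Theorem 4.2 (Summed Lookups Are Nearly Optimal).** *Fix any $\Sigma$ and $B$, and let $0<\varepsilon\le1$.*

*(a) $\mathrm{Forest}(w)$ has error at most $\mathcal E(w)$ on every $\Sigma$-bounded input of kurtosis at most $\kappa$.*

*(b) Suppose a parallel algorithm with $n\ge1$ comparisons has error $\mathcal E_0$ on $\mathcal N(0,\Sigma)$. Then there is a $w$ with $\mathcal E(w)\le(1+\varepsilon)\mathcal E_0$ for which $\mathrm{Forest}(w)$ has $O\big(\sqrt\kappa\,\frac n\varepsilon\log\frac{2n}\varepsilon\big)$ trees.*

Part (b) covers every tree ensemble with $n$ splits in total, whatever its depth and decoder. Both theorems allow singular $\Sigma$. They therefore apply to any finite set of permitted linear tests, such as $a_i-a_j\ge t$: append the tested quantities to $a$, and append zero rows to $B$.

For the remaining results, let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $\Sigma$. Write $\tau_k=\sum_{i>k}\lambda_i$ and $\tau=\tau_0$. If $\Sigma=A^\top A/N$, then $N\tau=\|A\|_F^2$ and $N\tau_k=\|A-A_k\|_F^2$, where $A_k$ is the best rank-$k$ approximation of $A$.

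**Theorem 4.3 (Spectral Law for Forests).**

*(a) Let $C,k\ge1$ be integers and let $0<\varepsilon\le1$. From $\Sigma$ and $\kappa$ one can construct, in polynomial time, a forest of at most $C$ trees whose splits do not depend on $B$. On every $\Sigma$-bounded input of kurtosis at most $\kappa$, its reconstruction error is at most*

$$
(1+\varepsilon)\,\tau_k+O(\kappa\varepsilon^{-5})\,(k/C)^2\,\tau.
$$

*For every $B$, its error is at most $\big[\varepsilon\tau_k+O(\kappa\varepsilon^{-5})(k/C)^2\tau\big]\|B\|_F^2/k$.*

*(b) Let $\Sigma$ have any spectrum, padded with zeros so that $D$ is a power of two, and let its eigenvectors form a normalized Hadamard matrix. On $\mathcal N(0,\Sigma)$, every parallel algorithm with $n\ge1$ comparisons has reconstruction error at least*

$$
\frac1{2052}\,\min_{k\ge0}\big[\tau_k+(k/n)^2\tau\big].
$$

The zero output handles $k=0$. So for bounded kurtosis, $\min_{k\ge0}[\tau_k+(k/C)^2\tau]$ is, up to constants, the best guarantee for $C$ trees that can be stated in terms of singular values.

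**Theorem 4.4 (Chains Approach the Shannon Limit).** *Suppose an unrestricted encoder conveys at most $R$ bits of information about $a\sim\mathcal N(0,\Sigma)$ and achieves reconstruction error $\mathcal E_0$. For $0<\varepsilon\le1$, one can construct in polynomial time a chain that, on every $\Sigma$-bounded input, has reconstruction error at most $(1+\varepsilon)\mathcal E_0$ and makes $O((1+R)/\varepsilon^3)$ comparisons in expectation.*

## 5 Examples

### 5.1 How Much Does Feedback Help?

For rank-one data, Theorem 4.3 gives forests a relative reconstruction error of $\Theta(C^{-2})$. A chain on one coordinate achieves $4^{4-T}$ with $T\ge4$ comparisons.

For $\lambda_i=i^{-\alpha}$, with fixed $\alpha>1$ and $D$ sufficiently large, forests have worst-case error $\Theta(C^{-2(\alpha-1)/(\alpha+1)})$. Chains achieve $O(T^{1-\alpha})$, by Lemma D.2 with $\theta$ of order $T^{-\alpha}$.

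### 5.2 Image Filtering

Let two Gaussian pixels have unit variance and correlation $1-\zeta^2$, with $\zeta$ small. One comparison halves the variance of their sum. For their difference, $B=(1,-1)^\top$, we have $\Sigma B=\zeta^2B$, and $\Omega^{-1}\preceq W_{JJ}$ gives

$$
\mathcal E(w)\ge2\zeta^2-\zeta^4(w_1+w_2).
$$

Relative error $3/4$ therefore forces $w_1+w_2\ge1/(2\zeta^2)$. Also $4^{\mathcal R(w)}\ge1+w_1+w_2$. By Theorems 4.1 and 4.2 and Markov's inequality, halving the variance takes $\Omega(\log(1/\zeta))$ adaptive comparisons, or $\Omega(\zeta^{-1}/\log(1/\zeta))$ trees. The choice $w_1=w_2=\zeta^{-2}$ halves it with $O(\log(1/\zeta))$ comparisons or $O(1/\zeta)$ trees. This agrees with Blalock and Guttag's finding that high-pass filters are much harder for MADDNESS than low-pass filters.

### 5.3 The Original Training Rule

Theorem 4.3 keeps the MADDNESS format but changes its training, and some change is necessary. Let $a=(x,\dots,x)$ with $x$ standard normal, and use subspaces of equal size. The original greedy rule then learns the same partition of $x$ in every subspace. Only 16 codes can occur, so the relative reconstruction error is at least $1/256$ for every $C$, by Fact D.3.

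## 6 Discussion and Conclusion

Our results support the design of MADDNESS in one respect. Once an encoder is limited to comparisons, summing table rows is nearly as good on Gaussian data as any other decoder. They also identify a limit. Parallel trees can reduce the error only polynomially, and letting the table update the thresholds removes this obstacle.

Our upper bounds require only moment conditions, but our lower bounds use Gaussian inputs. They determine the best guarantees available from second moments, and trees may do far better on data with other structure, such as tight clusters. The lower bounds do extend to inputs with an independent $\mathcal N(0,\gamma\Sigma)$ summand. Treating the other summand as part of the seed gives part (b) of Theorems 4.1 and 4.2 with $\mathcal E_0/\gamma$ in place of $\mathcal E_0$.

We prove optimality in comparisons, not in additions or running time. We report no experiments and do not analyze 8-bit tables. Chains have variable-length codes, which may be harder to vectorize than forests.

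Two questions remain. We do not know whether the logarithm in Theorem 4.2 is necessary. We also give no efficient method for finding the best $w$ for a general $B$, a problem closely related to sparse regression.

## A Analysis of the Encoders

For each encoder we verify the hypotheses of Lemma 3.1.

### A.1 Proof of Theorem 4.1(a)

Since $\Omega\succeq W_{JJ}^{-1}$ and Schur complements are monotone, $\rho_i^2\ge1/w_i$. Hence $b_i\ge0$. Moreover,

$$
\sum_i\log_2(\rho_i\sqrt{w_i})=\tfrac12\log_2\det(I+W_{JJ}\Sigma_{JJ})=\mathcal R(w).\tag{3}
$$

The table therefore has $\sum_i2(b_i+1)\le2\mathcal R(w)+4q$ rows.

**Error.** Let $s_i$ be the net integer multiple of $p_i$ that the algorithm adds. Put $\nu_i=\Delta_i(s_i-\xi_i)$ and $y=L\nu$. The final accumulator is $(y-\Delta/2,\,F^\top y)$.

Adding $p_i$ raises $t_i$ by $\Delta_i$ and leaves $t_1,\dots,t_{i-1}$ unchanged. After bracketing, $t_i$ is an endpoint of an interval of length $2^{b_i}\Delta_i$ that contains $a_i$. It is the lower endpoint exactly when the last answer was yes. Each bisection preserves this property and halves the length. Thus stage $i$ ends with $t_i\le a_i<t_i+\Delta_i$.

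It follows that $y_i$ is a nearest point to $a_i$ in the grid

$$
\sum_{l<i}L_{il}\nu_l+\Delta_i(\mathbb Z-\xi_i).
$$

Given $a$ and $\xi_1,\dots,\xi_{i-1}$, this grid is uniformly shifted, so $y_i-a_i$ is uniform on $[-\Delta_i/2,\Delta_i/2]$. Given $a$, these errors are therefore independent and centered, with variances $\Delta_i^2/12=1/w_i$. Lemma 3.1 gives the error bound.

**Comparisons.** Lemma 3.1 also gives $\mathbb E\,\nu\nu^\top\preceq L^{-1}\Omega L^{-\top}=\operatorname{diag}(\rho_i^2)$. Hence

$$
\mathbb E|s_i|\le\rho_i/\Delta_i+\tfrac12\le2^{b_i}/\sqrt{12}+\tfrac12\le2^{b_i}.
$$

Stage $i$ makes at most $2+|s_i|/2^{b_i}+b_i$ comparisons. Its expected cost is at most $b_i+3\le\log_2(\rho_i\sqrt{w_i})+4$. Summing and using (3) completes the proof. ∎

### A.2 Proof of Theorem 4.2(a)

Fix $a$, and let $x=|a_j|/\sigma_j$. Each weight $\omega_s$ is the reciprocal of the density of $t_s$. So $\mathbb E\,\omega_s\mathbf 1[t_s\le x]$ is the length of the part of $[0,x]$ that lies in piece $s$. Summing over $s$ gives $\mathbb E[y_j\mid a]=a_j$.

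Only the piece containing $x$ contributes variance. If that piece is bounded, then

$$
\omega_s=\frac m{(m-s)(m-s-1)}\le\frac{2(1+\beta_s)^2}m,
$$

and the variance of $y_j/\sigma_j$ is at most $\omega_s^2/4\le(1+x)^4/m^2$. If it is the last piece, then $1+x\ge m$, and the variance is at most

$$
\int_{m-1}^x\frac{(1+t)^2}m\,dt\le\frac{(1+x)^3}{m}\le\frac{(1+x)^4}{m^2}.
$$

Since $\mathbb E(1+x)^4\le8(1+\kappa)\le16\kappa$, we obtain

$$
\mathbb E(y_j-a_j)^2\le\frac{16\kappa\sigma_j^2}{49c_j^2}\le\frac1{w_j}.
$$

Given $a$, the errors in different coordinates are independent, so Lemma 3.1 applies. ∎

## B Gaussians Restricted to Polyhedra

The lower bounds rest on two facts about a single leaf. Let $z\sim\mathcal N(0,I)$, and let $\ell_i(z)=n_i^\top z-t_i$ with $n_i\ne0$, for $i=1,\dots,m$. Suppose that the polyhedron $P=\{z:\ell_i(z)>0\text{ for all }i\}$ has probability $p>0$. Write $\mathbb E_P$ for expectation conditioned on $P$, and define

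$$
\gamma_i(z)=\frac{2n_i}{\ell_i(z)},\qquad H(z)=I+\sum_i\gamma_i\gamma_i^\top.
$$

Up to the factor 4 and the term $I$, this is the Hessian of the logarithmic barrier of $P$. It defines the Dikin ellipsoid of interior-point methods.

**Lemma B.1 (Covariance Dominates the Average Dikin Ellipsoid).**

$$
\operatorname{Cov}(z\mid P)\succeq\mathbb E_P\big[H(z)^{-1}\big].
$$

The usual Cramér–Rao bound is useless here, because the density jumps at the boundary. We use a weighted argument in the spirit of Bobrovsky et al. (1987), with a vector field that becomes tangent to every face. Identity (7) below is the Gaussian divergence identity (Nualart, 2006), adapted to $P$. Estimate (5) is the calculation behind strong self-concordance of the barrier (Laddha et al., 2020, Lemma 5.1).

*Proof.* Fix a vector $b\ne0$. On $P$, define

$$
v=H^{-1}b,\qquad y_i=\gamma_i^\top v,\qquad \Pi_{ik}=\gamma_i^\top H^{-1}\gamma_k.
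$$

Because $H\succeq\sum_i\gamma_i\gamma_i^\top$, we have $0\preceq\Pi\preceq I$. Also,

$$
\|v\|^2+\|y\|^2=v^\top Hv=b^\top v\le\|b\|^2.\tag{4}
$$

*Step 1: derivatives.* In any direction $\xi$ we have $\partial_\xi\gamma_i=-\frac12(\gamma_i^\top\xi)\gamma_i$, so $\partial_\xi H=-\sum_i(\gamma_i^\top\xi)\gamma_i\gamma_i^\top$. The Jacobian of $v$ is therefore

$$
\nabla v=H^{-1}\sum_iy_i\gamma_i\gamma_i^\top.
$$

In particular, $\operatorname{div}v=\sum_iy_i\Pi_{ii}$ is bounded. Using $2|y_iy_k|\le y_i^2+y_k^2$ and $(\Pi^2)_{ii}\le1$,

$$
\big|\operatorname{tr}((\nabla v)^2)\big|=\Big|\sum_{i,k}y_iy_k\Pi_{ik}^2\Big|\le\|y\|^2.\tag{5}
$$

Let $v'=\partial_vv=H^{-1}\sum_iy_i^2\gamma_i$. Then $v'^\top Hv'=\sum_{i,k}y_i^2y_k^2\Pi_{ik}\le\|b\|^4$. Hence $\|v'\|$ and all $|\gamma_i^\top v'|$ are bounded.

*Step 2: integration by parts.* Let $X$ be a smooth vector field on $P$. Suppose that $\|X\|$, all $|\gamma_i^\top X|$, and $|\operatorname{div}X-z^\top X|$ are bounded by a polynomial in $\|z\|$. We claim that

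$$
\mathbb E_P[\operatorname{div}X-z^\top X]=0.\tag{6}
$$

Take a smooth $\chi:\mathbb R\to[0,1]$ that is 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put

$$
\chi_k(z)=\big(1-\chi(\|z\|/k)\big)\prod_i\chi(k\ell_i(z)).
$$

The field $\chi_kX$ has compact support in $P$, so it satisfies (6) by the divergence theorem. The extra term $X^\top\nabla\chi_k$ tends to zero pointwise as $k\to\infty$. It is also polynomially bounded, uniformly in $k\ge1$, because

$$
k\,|\chi'(k\ell_i)|\,|n_i^\top X|=\tfrac12k\ell_i\,|\chi'(k\ell_i)|\,|\gamma_i^\top X|\le\|\chi'\|_\infty\,|\gamma_i^\top X|.
$$

Dominated convergence proves (6).

*Step 3: the second moment of the score.* Define $\delta=z^\top v-\operatorname{div}v$ and take $X=\delta v+v'$. The product rule gives

$$
\begin{aligned}
\operatorname{div}(\delta v)-z^\top(\delta v)&=\|v\|^2+z^\top v'-\partial_v\operatorname{div}v-\delta^2,\\
\operatorname{div}v'-z^\top v'&=\operatorname{tr}((\nabla v)^2)+\partial_v\operatorname{div}v-z^\top v'.
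\end{aligned}
$$

The sum of the right sides is $\|v\|^2+\operatorname{tr}((\nabla v)^2)-\delta^2$. By (4) and Step 1, $X$ meets the conditions of Step 2. Hence

$$
\mathbb E_P\,\delta^2=\mathbb E_P\big[\|v\|^2+\operatorname{tr}((\nabla v)^2)\big].\tag{7}
$$

By (4) and (5), this is at most $\mathbb E_P[b^\top v]$.

*Step 4: Cauchy–Schwarz.* Let $\mu=\mathbb E_P[b^\top z]$. Applying (6) to $X=(b^\top z-\mu)v$ gives $\mathbb E_P[b^\top v]=\mathbb E_P[(b^\top z-\mu)\delta]$. Therefore

$$
\big(\mathbb E_P[b^\top v]\big)^2\le\operatorname{Var}(b^\top z\mid P)\;\mathbb E_P\,\delta^2\le\operatorname{Var}(b^\top z\mid P)\;\mathbb E_P[b^\top v].
$$

Dividing by $\mathbb E_P[b^\top v]=b^\top\mathbb E_P[H^{-1}]\,b>0$ proves the lemma. ∎

The second fact bounds the information that $H$ represents in terms of the probability of the leaf.

**Lemma B.2 (Information in the Margins).** *For $0<\eta\le1$,*

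$$
\mathbb E_P\big[\tfrac12\log_2\det H\big]\le(1+\eta)\log_2(1/p)+2m\log_2(8/\eta).
$$

*Proof.* The formula for $H$ makes sense almost everywhere, including outside $P$. Expanding in principal minors, $\det H$ is the sum of the Gram determinants of $(\gamma_i)_{i\in Q}$ over all $Q\subseteq\{1,\dots,m\}$. Only sets $Q$ with linearly independent normals contribute. For such a set, let $h_{i,Q}$ be the distance from $n_i$ to the span of the earlier normals in $Q$. With $\alpha=1/(1+\eta)$, subadditivity of $x\mapsto x^{\alpha/2}$ gives

$$
(\det H)^{\alpha/2}\le\sum_Q\prod_{i\in Q}\Big(\frac{2h_{i,Q}}{|\ell_i(z)|}\Big)^\alpha.
$$

Under the unrestricted Gaussian, condition on the earlier $\ell_k$ with $k\in Q$. Then $\ell_i/h_{i,Q}$ is normal with variance 1. Any such variable $Y$ has density at most $1/2$, so

$$
\mathbb E\,(2/|Y|)^\alpha\le1+\tfrac12\int_{-2}^2(2/|x|)^\alpha\,dx=1+\frac2{1-\alpha}.
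$$

Integrating out the factors from last to first, and then summing over $Q$, gives

$$
\mathbb E(\det H)^{\alpha/2}\le\Big(2+\frac2{1-\alpha}\Big)^m\le\Big(\frac4{1-\alpha}\Big)^m\le(8/\eta)^m.
$$

Conditioning on $P$ multiplies this bound by at most $1/p$. By Jensen's inequality,

$$
\alpha\,\mathbb E_P\big[\tfrac12\log_2\det H\big]\le\log_2(1/p)+m\log_2(8/\eta).
$$

Multiply by $1/\alpha=1+\eta\le2$. ∎

## C Proofs of Optimality

We apply Appendix B to each leaf and average over the leaves.

**Lemma C.1 (Margins Lose No Accuracy).** *If a comparison algorithm has error $\mathcal E_0$ on $\mathcal N(0,\Sigma)$, then its margin precisions satisfy $\mathbb E\,\mathcal E(w)\le\mathcal E_0$.*

*Proof.* Fix the seed and write $a=Uz$. Then $a_j=u_j^\top z$, where $u_j\ne0$ is column $j$ of $U$. A leaf of positive probability is, up to a null set, a polyhedron $P$ in $z$. It has one constraint for each finite endpoint $t_j^\pm$, with normal $\mp u_j$. By (2), on this leaf

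$$
H(z)=I+\sum_jw_ju_ju_j^\top=I+UWU.\tag{8}
$$

The output is constant on the leaf. By Lemma B.1, its conditional error is at least

$$
\operatorname{tr}\big(B^\top U\operatorname{Cov}(z\mid P)\,UB\big)\ge\mathbb E_P\operatorname{tr}\big(B^\top UH^{-1}UB\big)=\mathbb E_P\,\mathcal E(w).
$$

Average over leaves and seeds. ∎

**Proof of Theorem 4.1(b).** The first inequality is Lemma C.1. The second holds because only coordinates that were read receive positive precision.

For the third, note that a leaf has at most $2|w|_0$ constraints. For a fixed seed, the answer sequences form a binary prefix code, so the entropy of the leaf is at most its expected depth. Using (8) and averaging Lemma B.2 over leaves and seeds gives

$$
\mathbb E\,\mathcal R(w)\le(1+\eta)T+4q\log_2(8/\eta).
$$

If $q=0$, there is nothing to prove. Otherwise take $\eta=q/T\le1$ and add $4q$ to obtain $T+17q+4q\log_2(T/q)$. This expression is increasing in $q$ on $(0,T]$, so it is at most $18T$. ∎

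**Proof of Theorem 4.2(b).** Let the questions be "is $a_{j_i}\ge t_i$?" for $i=1,\dots,n$, and put $Y_i=2\sigma_{j_i}/|a_{j_i}-t_i|$. By subadditivity of the square root, the margin precisions satisfy $\sum_j\sigma_j\sqrt{w_j}\le\sum_iY_i$. Hence $\mathrm{Forest}(w)$ has at most $n+\sqrt{\kappa/3}\,\sum_iY_i$ trees.

The questions are independent of $a$, so the Gaussian density bound gives $\Pr[Y_i>x]\le2/x$. Set $x_0=16n/\varepsilon$. With probability at least $1-\varepsilon/8$, no $Y_i$ exceeds $x_0$. Also, $\mathbb E\min(Y_i,x_0)\le2+2\ln(x_0/2)$. By Markov's inequality, with probability at least $1-\varepsilon/4$,

$$
\sum_iY_i\le\frac{16n}\varepsilon\Big(1+\ln\frac{8n}\varepsilon\Big).
$$

By Lemma C.1 and Markov's inequality, $\mathcal E(w)\le(1+\varepsilon)\mathcal E_0$ with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. Some outcome therefore satisfies both bounds. ∎

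## D Proofs of the Spectral Guarantees

For $\theta>0$, let

$$
\Sigma_\theta=\theta\Sigma(\Sigma+\theta I)^{-1},\qquad d_\theta=\sum_i\frac{\lambda_i}{\lambda_i+\theta}.
$$

The matrix $\Sigma_\theta$ equals $S(w)$ when every $w_j=1/\theta$. We have $\Sigma_\theta\preceq\theta I$ and

$$
\operatorname{tr}\Sigma_\theta=\theta d_\theta\le k\theta+\tau_k\quad\text{for every }k\ge0.\tag{9}
$$

We first replace these uniform precisions by sparse ones.

**Theorem D.1 (Cohen et al., 2016, Section 4).** *Let $V$ have rows $v_j^\top$, let $k\ge1$, and let $0<\delta<1/2$. A deterministic polynomial-time algorithm finds weights $s_j\ge0$, of which $O(k/\delta^2)$ are nonzero, such that*

$$
\Big\|\sum_j(s_j-1)v_jv_j^\top\Big\|_2\le\delta\big(\|V\|_2^2+\|V\|_F^2/k\big).
$$

**Lemma D.2 (Sparse Precisions).** *For $\theta>0$ and $0<\varepsilon\le1$, one can compute in polynomial time a vector $w$ with*

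$$
|w|_0=O\Big(\frac{1+d_\theta}{\varepsilon^2}\Big),\quad
S(w)\preceq(1+\varepsilon)\Sigma_\theta,\quad
\sum_jw_j\sigma_j^2\le\frac{2\tau}\theta,\quad
\mathcal R(w)\le d_\theta+\frac12\sum_i\log_2\Big(1+\frac{\lambda_i}\theta\Big).
$$

*Proof.* Put $H_0=I+\Sigma/\theta$ and $x_j=H_0^{-1/2}u_j/\sqrt\theta$. Then $\sum_jx_jx_j^\top=I-H_0^{-1}$, which has trace $d_\theta$. Define

$$
v_j=\big(x_j,\ \|x_j\|/\sqrt{d_\theta},\ \sigma_j/\sqrt\tau\big).
$$

Then $\|V\|_2^2\le3$ and $\|V\|_F^2=d_\theta+2$. Apply Theorem D.1 with $k=\lceil d_\theta+2\rceil$ and $\delta=\varepsilon/8$, so that the deviation has norm at most $\varepsilon/2$. Set $w_j=s_j/\theta$.

The leading block of the deviation gives

$$
H_0^{-1/2}(I+UWU)H_0^{-1/2}=I+\sum_j(s_j-1)x_jx_j^\top\succeq(1-\varepsilon/2)I.\tag{10}
$$

Inverting yields the bound on $S(w)$. The last diagonal entry of the deviation gives $\sum_js_j\sigma_j^2\le2\tau$. The entry before it gives $\sum_j(s_j-1)\|x_j\|^2\le d_\theta/2$. Applying $\ln\det(I+X)\le\operatorname{tr}X$ to (10) then bounds $\mathcal R(w)$. ∎

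**Proof of Theorem 4.3(a).** Let $\Gamma$ be a sufficiently large constant times $\kappa\varepsilon^{-5}$, and set

$$
\theta=\frac{\varepsilon\tau_k}k+\frac{\Gamma k\tau}{C^2}.
$$

If $\theta\ge\tau$, output zero. The reconstruction error is then at most $\tau\le k\theta$, and the error for $B$ is at most $\theta\|B\|_F^2$, as required.

Otherwise, use $\mathrm{Forest}(w)$ with $w$ from Lemma D.2, and let $q=|w|_0$. By (9),

$$
1+d_\theta\le\min(3k/\varepsilon,\ 2\tau/\theta).
$$

We also have $k\tau/\theta\le C^2/\Gamma$. Bounding the minimum by the geometric mean gives $q=O(C/\sqrt{\varepsilon^5\Gamma})$. Bounding it by its first term gives $q\tau/\theta=O(C^2/(\varepsilon^3\Gamma))$. By Cauchy–Schwarz, the number of trees is at most

$$
q+\sqrt{\kappa/3}\,\sum_j\sigma_j\sqrt{w_j}\le q+\sqrt{\kappa q\tau/\theta}\le C.
$$

By Theorem 4.2(a), the error for $B$ is at most $(1+\varepsilon)\operatorname{tr}(B^\top\Sigma_\theta B)\le(1+\varepsilon)\theta\|B\|_F^2$. By (9), the reconstruction error is at most $(1+\varepsilon)(\tau_k+k\theta)$. Substituting $\theta$ and replacing $\varepsilon$ by $\varepsilon/3$ gives both claims. ∎

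The last two proofs use the converse part of Gaussian rate-distortion theory.

**Fact D.3 (Cover and Thomas, 2006, Section 10.3.3).** *Let $x$ be Gaussian with covariance eigenvalues $\mu_i$, and let a message carry at most $R$ nats of information about $x$. Then there are $R_i\ge0$ with $\sum_iR_i\le R$ such that every estimate of $x$ from the message has mean squared error at least $\sum_i\mu_ie^{-2R_i}$.*

**Proof of Theorem 4.3(b).** Fix the seed. Give the decoder the extra observation $y=a+\mathcal N(0,\theta I)$, with independent noise. Given $y$, the row $a$ is Gaussian with covariance $\Sigma_\theta$. Since the eigenvectors have entries $\pm D^{-1/2}$, every coordinate has variance $\sigma^2=\tau/D$ and conditional variance $s^2=\theta d_\theta/D$.

We claim that each answer has conditional entropy at most $4s/\sigma$ nats given $y$. This is trivial if $s^2>\sigma^2/2$. Otherwise, $\mu=\mathbb E[a_j\mid y]$ is normal with variance at least $\sigma^2/2$, so its density is at most $1/(\sigma\sqrt\pi)$. Given $y$, the less likely answer to "is $a_j\ge t$?" has probability $p\le e^{-(\mu-t)^2/(2s^2)}$. Its binary entropy is at most $2\sqrt p$. The average entropy is therefore at most

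$$
\frac1{\sigma\sqrt\pi}\int_{\mathbb R}2e^{-(\mu-t)^2/(4s^2)}\,d\mu=\frac{4s}\sigma.
$$

Given $y$, the $n$ answers thus carry at most $4n\sqrt{\theta d_\theta/\tau}$ nats on average. The eigenvalues $\mu_i$ of $\Sigma_\theta$ are at most $\theta$, so $\mu_ie^{-2R_i}\ge\mu_i-2\theta R_i$. Applying Fact D.3 for each $y$ and averaging, the error is at least

$$
\theta d_\theta-8\theta n\sqrt{\theta d_\theta/\tau}.
$$

The function $d_\theta\tau/\theta$ decreases continuously from $\infty$ to 0, so we may choose $\theta$ to make it $256n^2$. The error is then at least $\theta d_\theta/2$.

Let $k$ be the number of eigenvalues of $\Sigma$ above $\theta$. Then $k\le2d_\theta$ and $\tau_k\le2\theta d_\theta$. Hence

$$
\tau_k+(k/n)^2\tau\le2\theta d_\theta+1024\,\theta d_\theta,
$$

which is at most 2052 times the error. ∎

**Proof of Theorem 4.4.** Let $R'=(1+R)\ln2$, and take the rates $R_i$ from Fact D.3. That fact also shows that $\mathcal E_0>0$. For $x\ge0$,

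$$
xe^{-2R_i}+2R_i\ge\ln(1+xe^{-2R_i})+2R_i\ge\ln(1+x).
$$

Set $\theta=\varepsilon\mathcal E_0/(2R')$, take $x=\lambda_i/\theta$, and sum over $i$. This gives

$$
d_\theta\le\sum_i\ln\Big(1+\frac{\lambda_i}\theta\Big)\le\frac{\mathcal E_0}\theta+2R'=\frac{(1+\varepsilon)\mathcal E_0}\theta\le\frac{4R'}\varepsilon.
$$

Take $w$ from Lemma D.2. By Theorem 4.1(a), $\mathrm{Chain}(w)$ makes $O(R'/\varepsilon^3)$ comparisons in expectation. Its reconstruction error is at most $(1+\varepsilon)\theta d_\theta\le(1+\varepsilon)^2\mathcal E_0$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎
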